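\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Xc}{X_{\rm cr}}
\newcommand{\Ac}{A_{\rm cr}}
\newcommand{\oc}{\omega_{\rm cr}}

\title{A Short Proof of Small-Gain Predictor Stabilization\\
for a Delayed Shoreline--Bathymetry System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Ciss\'e and Boutayeb that predictor
feedback exponentially stabilizes a one-dimensional shoreline equation with
constant input delay, coupled to an unactuated two-dimensional bathymetric
equation, under bathymetric coercivity and a small-gain condition. Once the
coupling signal is prescribed, the control is obtained from a
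finite-dimensional differential equation, and both parabolic components are
estimated by the same energy inequality. A single contraction then yields
existence, uniqueness, and exponential decay together. The proof needs no
transport equation, no analytic-semigroup theory, and no prior well-posedness
result for the coupled system. Its small-gain hypothesis is implied by the
original one, and the decay rate is preserved.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Parabolic equations with delayed actuation are commonly stabilized by feeding
back a prediction of the state. The method originates in finite spectrum
assignment and model reduction \cite{MO,Artstein}, and has been applied to
reaction--diffusion equations through backstepping \cite{Krstic} and through
spectral truncation \cite{PT}. For diagonal boundary control systems, a
Lyapunov analysis of the truncated predictor also gives input-to-state
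stability and a small-gain criterion for interconnection with an ordinary
differential equation \cite{LP}. These results do not treat a second
parabolic equation coupled to the first through spatial derivatives.

Such a coupling arises in the shoreline--bathymetry model of Ciss\'e and
Boutayeb \cite{CB}. Their main result, \cite[Theorem~11]{CB}, gives
exponential stability when the bathymetric form is coercive and a product of
two weighted gains is less than one. Its proof, the only one known to the
present author, has several stages. Stability is lifted from the critical
modes to an analytic semigroup. The predictor is differentiated along a
transport equation. The closed loop is constructed from a coupled variational
problem, a Volterra equation, and the method of steps. Finally, weighted
estimates are combined and converted into pointwise bounds, one component at a
time.

Most of these stages can be removed by treating the coupling signal as the
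unknown. For a prescribed signal the system is a cascade, which can be solved
and estimated directly. The small-gain condition makes the map returning the
new coupling signal a contraction, so the solution is constructed with its
decay estimate already in place.

The contributions are the following.
\begin{itemize}
\item \textbf{One energy estimate.}
A single inequality gives the gradient bounds and the pointwise bounds for
both parabolic components. Adding and subtracting a damping term on the
critical modes makes it applicable to the shoreline, which replaces the
lifting theorem.

\item \textbf{One fixed point.}
Under coercivity and the small-gain condition, one contraction replaces the
well-posedness theorem, the small-gain closure, and the separate treatment of
the first delay interval.

\item \textbf{The full statement.}
Every gain, decay rate, and choice of constants allowed in
\cite[Theorem~11]{CB} is covered. The bathymetric restriction
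$\theta<\mu_v/2$ on the rate becomes $\theta<\mu_v$, where $\mu_v$ is the
coercivity constant, and the coupling term in the small-gain condition is at
least halved.
\end{itemize}

The model, the feedback law, the choice of coupling signal, the weighted
gains, and identity \eqref{eq:error} are taken from \cite{CB}. The general
devices are classical. Small gain as a contraction principle and exponential
weighting belong to input--output theory \cite{Zames,DV}. Adding and
subtracting a damping term is the detectability argument that links external
and internal stability; see \cite{Logemann,CLMR} for infinite-dimensional
results of this kind. What is new is the arrangement of these devices into a
shorter proof. No result of \cite{CB} is used.

Section~\ref{sec:model} states the model and the energy estimate.
Section~\ref{sec:control} constructs the feedback and proves the theorem.
An example is worked out in Section~\ref{sec:example}, and
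Section~\ref{sec:conclusion} concludes.

\section{Mathematical Model and Basic Estimates}
\label{sec:model}

This section fixes the setting and proves the inequality on which the
stability analysis rests.

\subsection{Mathematical Model}

Let $I=(0,\ell)$, $\Omega=I\times(0,d)$, $X=L^2(I)$, and $D>0$. The shoreline
$u(x,t)$ and the bathymetry $v(x,y,t)$ satisfy
\begin{align}
u_t&=\epsilon_1u_{xx}+\alpha_1(x,t)u-C_{12}(t)v+g(x)U(x,t-D),
\label{eq:u}\\
v_t&=\epsilon_2v_{xx}+\bar\epsilon_2v_{yy}+\alpha_2(x,y,t)v-C_{21}(t)u,
\label{eq:v}
\end{align}
with homogeneous Dirichlet conditions for $u$, homogeneous Neumann conditions
for $v$, and
\[
C_{12}(t)v=\int_0^d\lambda_1(x,y,t)\,v_x\,dy,
\qquad
C_{21}(t)u=\lambda_2(x,t)\,u_x .
\]
The constants $\epsilon_1,\epsilon_2,\bar\epsilon_2$ are positive. The
functions $\alpha_1,\alpha_2,\lambda_1,\lambda_2,g$ are real, measurable, and
bounded, and $E=\{g\ne0\}$ has positive measure. The data are
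\[
u(0)=u_0\in X,\qquad v(0)=v_0\in L^2(\Omega),\qquad
U|_{(-D,0)}=U_0\in L^2(-D,0;X).
\]
The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ denote the $L^2$ norm and inner
product on the relevant domain. The size of the data and the delay state are
\[
\mathcal I_0=\bigl(\|u_0\|^2+\|v_0\|^2\bigr)^{1/2}+\|U_0\|,
\qquad
z(s,t)=U(t-D+s),\quad 0<s<D.
\]
An \emph{energy solution} on $[0,T]$ is a weak solution with
$U\in L^2(-D,T;X)$ and
\[
(u,v)\in L^2(0,T;\mathcal V)\cap H^1(0,T;\mathcal V'),
\qquad \mathcal V=H_0^1(I)\times H^1(\Omega).
\]
The bathymetric form is called \emph{coercive} if, for some $\mu_v>0$, almost
every $t$, and all $\phi\in H^1(\Omega)$,
\begin{equation}
\epsilon_2\|\phi_x\|^2+\bar\epsilon_2\|\phi_y\|^2-(\alpha_2(t)\phi,\phi)
\ge\mu_v\bigl(\|\nabla\phi\|^2+\|\phi\|^2\bigr).
\label{eq:coercive}
\end{equation}

\subsection{Basic Estimates}

Integration in $y$, with the Cauchy--Schwarz inequality for $C_{12}$, gives
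\begin{equation}
\|C_{12}(t)v\|\le M_{12}\|v_x\|,\qquad
\|C_{21}(t)u\|\le M_{21}\|u_x\|,
\label{eq:coupling}
\end{equation}
where $M_{12}=\sqrt d\,\|\lambda_1\|_\infty$ and
$M_{21}=\sqrt d\,\|\lambda_2\|_\infty$. For a rate $\theta>0$ and a horizon
$T>0$, write
\[
\|w\|_\theta=\Bigl(\int_0^Te^{2\theta t}\|w(t)\|^2\,dt\Bigr)^{1/2},
\qquad
[w]_\theta=\sup_{0\le t\le T}e^{\theta t}\|w(t)\|+\|\nabla w\|_\theta .
\]
Throughout, $C$ denotes a constant independent of $T$, of the data, and of
the forcing terms.

Lions' theorem \cite[Chapter~3]{LM} is used for one scalar equation at a
time, in the following form. Let $(V,H)$ be $(H_0^1(I),L^2(I))$ or
$(H^1(\Omega),L^2(\Omega))$. Let $a(t;\cdot,\cdot)$ be uniformly bounded
bilinear forms on $V$, measurable in $t$, such that
\begin{equation}
a(t;\phi,\phi)\ge\mu\|\nabla\phi\|^2+\kappa\|\phi\|^2,
\qquad \phi\in V,
\label{eq:form}
\end{equation}
with $\mu>0$ and $\kappa\in\mathbb R$. For $w_0\in H$ and $h\in L^2(0,T;H)$,
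the problem
\begin{equation}
\langle\dot w,\phi\rangle+a(t;w,\phi)=(h,\phi)\quad(\phi\in V),
\qquad w(0)=w_0,
\label{eq:lions}
\end{equation}
has a unique solution in $L^2(0,T;V)\cap H^1(0,T;V')$. It belongs to
$C([0,T];H)$, and $\|w\|^2$ is absolutely continuous with derivative
$2\langle\dot w,w\rangle$.

\begin{lemma}[Weighted energy estimate]
\label{lem:energy}
If \eqref{eq:form} holds with $\kappa>\theta$, the solution of
\eqref{eq:lions} satisfies $[w]_\theta\le C(\|w_0\|+\|h\|_\theta)$. If also
$w_0=0$, then
\[
\|\nabla w\|_\theta\le\frac{\|h\|_\theta}{2\sqrt{\mu(\kappa-\theta)}}.
\]
\end{lemma}

\begin{proof}
Take $\phi=w$ and use
$(h,w)\le(\kappa-\theta)\|w\|^2+\|h\|^2/(4(\kappa-\theta))$. Multiplication by
$e^{2\theta t}$ and integration give, for $0\le t\le T$,
\[
\tfrac12e^{2\theta t}\|w(t)\|^2+\mu\int_0^te^{2\theta s}\|\nabla w(s)\|^2\,ds
\le\tfrac12\|w_0\|^2+\frac{\|h\|_\theta^2}{4(\kappa-\theta)}.
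\]
Both assertions follow.
\end{proof}

\section{Predictor-Based Stabilization by Contraction}
\label{sec:control}

The shoreline loop is first solved with the coupling signal prescribed. That
signal is then determined by a fixed point.

\subsection{Feedback Design and Nominal Loop}

Fix a real reference coefficient $\bar\alpha_1\in L^\infty(I)$ and set
\[
\widetilde\alpha_1=\alpha_1-\bar\alpha_1,\qquad
m=\|\bar\alpha_1\|_\infty,\qquad
m_\alpha=\|\widetilde\alpha_1\|_\infty,\qquad B\phi=g\phi .
\]
The operator $A=\epsilon_1\partial_{xx}+\bar\alpha_1$, with domain
$H^2(I)\cap H_0^1(I)$, has an orthonormal basis of eigenfunctions. Its
eigenvalues are at most $m$ and tend to $-\infty$. Write $S(t)=e^{At}$.
Testing against the eigenfunctions shows that the energy solution of
$\dot w=Aw+h$ is given by Duhamel's formula
\[
w(t)=S(t)w(0)+\int_0^tS(t-s)h(s)\,ds .
\]

Fix $\rho>0$. Let $P$ be the orthogonal projection onto the finite-dimensional
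space $\Xc$ spanned by the eigenfunctions with eigenvalues greater than
$-\rho$, and let $\Ac=A|_{\Xc}$. A gain $K\in\mathcal L(\Xc,X)$ is
\emph{stabilizing} if, for some $M_{\rm cr}\ge1$ and $\oc>0$,
\begin{equation}
\|e^{(\Ac+PBK)t}\|\le M_{\rm cr}e^{-\oc t},\qquad t\ge0 .
\label{eq:hurwitz}
\end{equation}
Such gains exist. The formula below is that of \cite{Xiang} for the heat
equation, and the double-zero argument is adapted from \cite{CB}.

\begin{proposition}[Existence of a stabilizing gain]
\label{prop:gain}
For every $\oc>0$, the gain $K\phi=-kg\phi$ satisfies \eqref{eq:hurwitz} with
$M_{\rm cr}=1$ when $k$ is large enough.
\end{proposition}

\begin{proof}
Let $\mathcal N=\{\phi\in\Xc:g\phi=0\}$. The derivative of an $H^1$ function
vanishes almost everywhere on the zero set of that function
\cite[Lemma~7.7]{GT}. Each $\phi\in\mathcal N$ therefore satisfies
$\phi=\phi'=\phi''=0$ almost everywhere on $E$, so
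$A\mathcal N\subset\mathcal N$. If $\mathcal N\ne\{0\}$, it contains an
eigenfunction of the symmetric operator $\Ac$. This eigenfunction has a double
zero, contradicting uniqueness for its second-order linear equation. Hence
$\|g\phi\|^2\ge c_g\|\phi\|^2$ on $\Xc$ for some $c_g>0$, and
$((\Ac+PBK)\phi,\phi)\le(m-kc_g)\|\phi\|^2$. Take $k\ge(m+\oc)/c_g$.
\end{proof}

From now on, $K$ is \emph{any} gain satisfying \eqref{eq:hurwitz}. The
predictor feedback of \cite{CB} is
\begin{equation}
U(t)=KPY(t),\qquad Y(t)=S(D)u(t)+\int_0^DS(r)BU(t-r)\,dr,\qquad t\ge0 .
\label{eq:feedback}
\end{equation}
Equation \eqref{eq:u} reads
\begin{equation}
\dot u=Au+BU(t-D)+f
\label{eq:nominal}
\end{equation}
with $f=\widetilde\alpha_1u-C_{12}v$. The system
\eqref{eq:feedback}--\eqref{eq:nominal}, with $f$ regarded as a given
function, is called the \emph{nominal loop}.

\begin{proposition}[Solution of the nominal loop]
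\label{prop:nominal}
Let $0<\theta<\min\{\rho,\oc\}$. For all $u_0$, $U_0$, and
$f\in L^2(0,T;X)$, the nominal loop has a unique energy solution $(u,U)$. It
is linear in $(u_0,U_0,f)$, and
\begin{equation}
[u]_\theta+\|U\|_\theta\le CJ,\qquad J:=\|u_0\|+\|U_0\|+\|f\|_\theta .
\label{eq:nominal-bound}
\end{equation}
\end{proposition}

\begin{proof}
For any $U\in L^2(-D,T;X)$ extending $U_0$, equation \eqref{eq:nominal}
determines $u$. Inserting Duhamel's formula for $u$ into the definition of $Y$
gives
\begin{equation}
Y(t)=S(t)Y_0+\int_0^tS(t-s)\bigl[BU(s)+S(D)f(s)\bigr]\,ds,
\label{eq:Y}
\end{equation}
where $Y_0=S(D)u_0+\int_0^DS(r)BU_0(-r)\,dr$. Thus
$\frac{d}{dt}PY=\Ac PY+PBU+PS(D)f$. By uniqueness for linear ordinary
differential equations, $U=KPY$ holds if and only if $U=Kq$, where
\begin{equation}
\dot q=(\Ac+PBK)q+PS(D)f,\qquad q(0)=PY_0,
\label{eq:q}
\end{equation}
and in that case $q=PY$. This proves existence, uniqueness, and linearity.

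Since $\theta<\oc$, \eqref{eq:hurwitz} and Young's convolution inequality give
$\|q\|_\theta+\|U\|_\theta\le CJ$. For $0\le r\le D$, it follows that
\[
\|U(\cdot-r)\|_\theta\le e^{\theta D}\bigl(\|U_0\|+\|U\|_\theta\bigr)\le CJ .
\]
Projecting the definition of $Y$ onto $\Xc$ yields
\[
Pu(t)=e^{-\Ac D}\Bigl(q(t)-\int_0^DPS(r)BU(t-r)\,dr\Bigr),
\]
so $\|Pu\|_\theta\le CJ$ as well. With $c=m+\rho$, rewrite \eqref{eq:nominal}
as
\[
\dot u=(A-cP)u+h,\qquad h=cPu+BU(\cdot-D)+f,\qquad\|h\|_\theta\le CJ .
\]
All eigenvalues of $cP-A$ are at least $\rho$. Its form $a$ on $H_0^1(I)$
therefore satisfies both
\[
a(\phi,\phi)\ge\rho\|\phi\|^2
\qquad\text{and}\qquad
a(\phi,\phi)\ge\epsilon_1\|\phi_x\|^2-m\|\phi\|^2 .
\]
Averaging with weights $1-\eta$ and $\eta=(\rho-\theta)/(2c)$ gives
\eqref{eq:form} with $\mu=\eta\epsilon_1$ and $\kappa=(\rho+\theta)/2>\theta$.
Lemma~\ref{lem:energy} yields $[u]_\theta\le CJ$.
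\end{proof}

\subsection{Closed-Loop Stability Analysis}

Let $\gamma(\theta)$ be the least constant such that
$\|u_x\|_\theta\le\gamma(\theta)\|f\|_\theta$, for all $T$ and $f$, in the
nominal loop with $u_0=0$ and $U_0=0$. It is finite by
Proposition~\ref{prop:nominal}. For $\theta<\mu_v$, define
\[
\delta(\theta)=m_\alpha\frac{\ell}{\pi}
+\frac{M_{12}M_{21}}{2\sqrt{\mu_v(\mu_v-\theta)}} .
\]
The theorem will be proved under the condition
\begin{equation}
0<\theta<\min\{\rho,\oc,\mu_v\},\qquad\gamma(\theta)\delta(\theta)<1 .
\label{eq:SG}
\end{equation}

The corresponding hypothesis of \cite[Theorem~11]{CB} is that, for some
$\omega_F<\min\{\rho,\oc\}$,
\begin{equation}
0<\theta<\min\{\omega_F,\mu_v/2\},\qquad G_{u\mathfrak d}\,G_{\mathfrak du}<1,
\label{eq:CB}
\end{equation}
where
\[
G_{u\mathfrak d}=e^{\theta D}G_1+C_n\int_0^Dr^{-1/2}e^{(\omega_n+\theta)r}\,dr,
\qquad
G_{\mathfrak du}=m_\alpha\frac{\ell}{\pi}
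+\frac{M_{12}M_{21}}{\sqrt{\mu_v(\mu_v-2\theta)}} .
\]
The constants $G_1$ (written $G^{(1)}_{Y\mathfrak d}$ in \cite{CB}), $C_n$, and
$\omega_n$ are specified there through estimates in $H_0^1(I)$, which imply:
\begin{itemize}
\item[(a)] $\|Y_x\|_\theta\le G_1\|f\|_\theta$, for every $T$, whenever
$\dot Y=(A+BKP)Y+S(D)f$ and $Y(0)=0$;
\item[(b)] $\|\partial_xS(r)\phi\|\le C_nr^{-1/2}e^{\omega_nr}\|\phi\|$ for
$r>0$ and $\phi\in X$.
\end{itemize}
These constants enter only as part of the hypothesis, but their existence is
easily checked. For (a), apply Lemma~\ref{lem:energy} as above to
$\dot Y=(A-cP)Y+cq+BKq+S(D)f$. For (b), expansion in eigenfunctions gives
$\epsilon_1\|\partial_xS(r)\phi\|^2\le((m-A)S(r)\phi,S(r)\phi)
\le e^{2mr}\|\phi\|^2/(2er)$.

\begin{proposition}[Comparison of the small-gain conditions]
\label{prop:comparison}
For any constants satisfying {\rm(a)} and {\rm(b)}, condition \eqref{eq:CB}
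implies \eqref{eq:SG} with the same $\theta$.
\end{proposition}

\begin{proof}
Clearly $\delta(\theta)\le G_{\mathfrak du}$. Consider the nominal loop with
zero data, and extend $f$ and $Y$ by zero to negative times. By \eqref{eq:Y},
$Y$ solves the equation in (a). Duhamel's formula for $u$ on
$[\max\{t-D,0\},t]$ gives
\begin{equation}
u(t)=Y(t-D)+\int_0^DS(r)f(t-r)\,dr,\qquad 0\le t\le T .
\label{eq:error}
\end{equation}
For functions vanishing at negative times, a delay $r$ increases
$\|\cdot\|_\theta$ by at most the factor $e^{\theta r}$. Hence (a), (b), and
Minkowski's inequality give $\|u_x\|_\theta\le G_{u\mathfrak d}\|f\|_\theta$,
that is, $\gamma(\theta)\le G_{u\mathfrak d}$.
\end{proof}

\begin{theorem}[Exponential stability of the closed loop]
\label{thm:main}
Assume the bathymetric coercivity \eqref{eq:coercive}, and let $K$ satisfy
\eqref{eq:hurwitz}. Suppose that $\theta$ satisfies \eqref{eq:SG}, which is
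the case under the condition \eqref{eq:CB} of \cite[Theorem~11]{CB}. Then, for
all data $(u_0,v_0,U_0)$, the system \eqref{eq:u}, \eqref{eq:v},
\eqref{eq:feedback} has a unique global energy solution. Moreover, there is
$M\ge1$, independent of the data, such that
\begin{equation}
\Bigl(\|u(t)\|^2+\|v(t)\|^2+\|z(\cdot,t)\|_{L^2(0,D;X)}^2\Bigr)^{1/2}
\le Me^{-\theta t}\,\mathcal I_0,\qquad t\ge0 .
\label{eq:decay}
\end{equation}
\end{theorem}

\begin{proof}
Fix the data and $T>0$. Given $f\in L^2(0,T;X)$, let $(u,U)$ solve the nominal
loop, let $v$ solve \eqref{eq:v} with this $u$, and set
\[
\Phi f=\widetilde\alpha_1u-C_{12}v .
\]
Both steps are uniquely solvable, so energy solutions of the closed loop on
$[0,T]$ correspond one-to-one to fixed points of $\Phi$.

By \eqref{eq:coercive}, Lemma~\ref{lem:energy} applies to $v$ with
$\mu=\kappa=\mu_v$ and $h=-C_{21}u$. Together with \eqref{eq:coupling} and
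\eqref{eq:nominal-bound}, it gives
\begin{equation}
[u]_\theta+[v]_\theta+\|U\|_\theta\le C\bigl(\mathcal I_0+\|f\|_\theta\bigr).
\label{eq:cascade}
\end{equation}
Poincar\'e's inequality and \eqref{eq:coupling} give
\begin{equation}
\|\Phi f\|_\theta\le m_\alpha\frac{\ell}{\pi}\|u_x\|_\theta
+M_{12}\|v_x\|_\theta .
\label{eq:Phi}
\end{equation}
Thus $\Phi$ is an affine map of $L^2(0,T;X)$ into itself, and
$\|\Phi0\|_\theta\le C\mathcal I_0$. Its linear part is the same map with zero
data. In that case the second assertion of Lemma~\ref{lem:energy} bounds the
right side of \eqref{eq:Phi} by
\[
\delta(\theta)\|u_x\|_\theta\le\gamma(\theta)\delta(\theta)\|f\|_\theta .
\]
By \eqref{eq:SG}, $\Phi$ is a contraction for $\|\cdot\|_\theta$. It has a
unique fixed point $f$, and
\[
\|f\|_\theta\le\frac{\|\Phi0\|_\theta}{1-\gamma(\theta)\delta(\theta)}
\le C\mathcal I_0 .
\]
Now \eqref{eq:cascade} gives
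$\|u(t)\|+\|v(t)\|\le Ce^{-\theta t}\mathcal I_0$ on $[0,T]$, and also
\[
\|z(\cdot,t)\|_{L^2(0,D;X)}^2=\int_{t-D}^t\|U(s)\|^2\,ds
\le e^{-2\theta(t-D)}\bigl(\|U_0\|^2+\|U\|_\theta^2\bigr)
\le Ce^{-2\theta t}\mathcal I_0^2 .
\]
Solutions for different horizons agree by uniqueness, and $C$ does not depend
on $T$. This proves \eqref{eq:decay}.
\end{proof}

\section{Analytical Illustration}
\label{sec:example}

Condition \eqref{eq:SG} can be checked by hand in the following case:
\[
\ell=\pi,\quad\epsilon_1=1,\quad\bar\alpha_1=2,\quad g=1,\quad
\epsilon_2=\bar\epsilon_2=2,\quad\alpha_2=-2,\quad D=\tfrac12\ln3 .
\]
The best coercivity constant is $\mu_v=2$. The eigenvalues of $A$ are $2-j^2$,
$j\ge1$, so the first mode is unstable. Take $\rho=2$ and $K\phi=-3\phi$,
which give $\Xc=\operatorname{span}\{\sin x\}$ and $\oc=2$. Let $\theta=1$.

With zero data, the $j$th sine coefficient of $u$ is the convolution of that
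of $f$ with a kernel $k_j$. For $j\ge2$, $k_j(r)=e^{(2-j^2)r}$. By
\eqref{eq:q} and \eqref{eq:error}, $k_1(r)=e^r$ for $r<D$ and
$k_1(r)=e^De^{-2(r-D)}$ for $r>D$. Parseval's identity and Young's inequality
give
\[
\gamma(1)\le\sup_{j\ge1}\,j\int_0^\infty e^rk_j(r)\,dr
=\max\Bigl\{\frac{3e^{2D}-1}{2},\ \sup_{j\ge2}\frac{j}{j^2-3}\Bigr\}=4 .
\]
Theorem~\ref{thm:main} therefore yields decay at rate $1$ whenever
\[
4m_\alpha+\sqrt2\,M_{12}M_{21}<1 .
\]
This rate equals $\mu_v/2$ and is excluded by \eqref{eq:CB}.

\section{Conclusion}
\label{sec:conclusion}

The stabilization theorem of \cite{CB} has been derived from a
finite-dimensional predictor equation, one weighted energy estimate, and one
contraction. Bathymetric coercivity is assumed as before, while the small-gain
hypothesis is weakened. The finite-time well-posedness result
\cite[Theorem~6]{CB}, which holds without either assumption, is neither needed
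nor reproved. Condition \eqref{eq:SG} is sufficient for stability, and no
necessity is claimed.

\begin{thebibliography}{99}

\bibitem{MO}
A.~Z. Manitius and A.~W. Olbrot.
Finite spectrum assignment problem for systems with delays.
\emph{IEEE Trans. Automat. Control}, 24:541--553, 1979.

\bibitem{Artstein}
Z.~Artstein.
Linear systems with delayed controls: a reduction.
\emph{IEEE Trans. Automat. Control}, 27:869--879, 1982.

\bibitem{Krstic}
M.~Krstic.
Control of an unstable reaction--diffusion PDE with long input delay.
\emph{Systems Control Lett.}, 58:773--782, 2009.

\bibitem{PT}
C.~Prieur and E.~Tr\'elat.
Feedback stabilization of a 1D linear reaction--diffusion equation with delay
boundary control.
\emph{IEEE Trans. Automat. Control}, 64:1415--1425, 2019. arXiv:1709.02735.

\bibitem{LP}
H.~Lhachemi and C.~Prieur.
Feedback stabilization of a class of diagonal infinite-dimensional systems
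with delay boundary control.
\emph{IEEE Trans. Automat. Control}, 66:105--120, 2021. arXiv:1902.05086.

\bibitem{CB}
A.~Ciss\'e and M.~Boutayeb.
Predictor-based stabilization of a delayed hetero-dimensional
shoreline--bathymetry system.
arXiv:2609.34938, 2026.

\bibitem{Zames}
G.~Zames.
On the input--output stability of time-varying nonlinear feedback systems,
Part~I.
\emph{IEEE Trans. Automat. Control}, 11:228--238, 1966.

\bibitem{DV}
C.~A. Desoer and M.~Vidyasagar.
\emph{Feedback Systems: Input--Output Properties}.
Academic Press, 1975.

\bibitem{Logemann}
H.~Logemann.
Circle criteria, small-gain conditions and internal stability for
infinite-dimensional systems.
\emph{Automatica}, 27:677--690, 1991.

\bibitem{CLMR}
S.~Clark, Y.~Latushkin, S.~Montgomery-Smith, and T.~Randolph.
Stability radius and internal versus external stability in Banach spaces: an
evolution semigroup approach.
\emph{SIAM J. Control Optim.}, 38:1757--1793, 2000. arXiv:math/9811160.

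\bibitem{LM}
J.-L. Lions and E.~Magenes.
\emph{Non-Homogeneous Boundary Value Problems and Applications}, Vol.~I.
Springer, 1972.

\bibitem{Xiang}
S.~Xiang.
Quantitative rapid and finite time stabilization of the heat equation.
arXiv:2010.04696, 2020.

\bibitem{GT}
D.~Gilbarg and N.~S. Trudinger.
\emph{Elliptic Partial Differential Equations of Second Order}, 2nd edition.
Springer, 1983.

\end{thebibliography}

\end{document}
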